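# A short proof of global convergence for a nonsmooth Newton method with nonmonotone path search

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Bütikofer's global convergence theorem for a nonsmooth Newton method with nonmonotone path search. Suppose that the method does not terminate and that his technical condition on the model error holds. Then every accumulation point of the iterates that attain the reference values is a zero, and if one such point exists, all residuals tend to zero. The proof consists of two bounds on the reference value, one from the accepted step and one from the last rejected step. We then show by a smooth example that the published extension to all accumulation points of the iterates needs an additional hypothesis, and we give a sufficient one.

**Keywords** Nonsmooth equations · Newton's method · Path search · Nonmonotone descent · Global convergence

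## 1 Introduction

Kummer's local theory of Newton's method allows a general multivalued approximation in place of the derivative (Kummer 1988; Klatte and Kummer 2002). Bütikofer (2008a) globalized this method by combining a path search, in the tradition of Ralph (1994), with the nonmonotone rule of Grippo et al. (1986). The main result of that paper is its Theorem 2, which identifies certain accumulation points of the iterates as zeros under a technical condition.

This note proves that theorem under the same hypotheses and without any auxiliary result. The ingredients are known, and the contribution is a shorter way of combining them.

Section 1.1 fixes the setting and Sect. 2.1 describes the algorithm. Section 2.2 contains the theorem, its proof and two examples on the role of the hypotheses. In Sect. 3 we compare the proof with earlier ones and identify the ideas taken from them.

### 1.1 Newton's method

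Let $X$ and $Y$ be normed spaces and let $h:X\to Y$ be locally Lipschitz. We look for a solution of

$$h(x)=0.$$

Let $Gh:X\times X\rightrightarrows Y$ be a multifunction with nonempty values and $Gh(x,0)=\{0\}$. The set $h(x)+Gh(x,u)$ serves as a model of $h(x+u)$. A Newton step from $x$ is a vector $u$ for which this set contains an element that is small compared with $\|h(x)\|$. No regularity of $Gh$ is assumed.

## 2 A path search algorithm

### 2.1 The algorithm

Fix $x_0\in X$, numbers $\gamma,\sigma\in(0,1)$ and $M\in\mathbb N_0$. Let $m(k)$ be integers with

$$m(0)=0,\qquad 0\le m(k+1)\le\min\{m(k)+1,\,M\}. \tag{1}$$

The *reference value* $r_k$ and an index $l(k)\in\{k-m(k),\dots,k\}$ attaining it are given by

$$r_k=\max_{0\le j\le m(k)}\|h(x_{k-j})\|=\|h(x_{l(k)})\|.$$

The algorithm of Bütikofer (2008a, Sect. 2.1) reads as follows.

**Step 1** Start with $k=0$.

**Step 2** Terminate if $h(x_k)=0$.

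**Step 3** Choose $\bar\tau_k\in(0,1]$ and a continuous path $p_k:[0,\bar\tau_k]\to X$ with $p_k(0)=x_k$, locally Lipschitz on $[0,\bar\tau_k)$, such that for each $\tau\in[0,\bar\tau_k]$

$$\|h(x_k)+v\|\le(1-\tau)\|h(x_k)\|\quad\text{for some } v\in Gh(x_k,p_k(\tau)-x_k). \tag{$*$}$$

Test $\tau=\sigma^i\bar\tau_k$ for $i=0,1,2,\dots$, and let $i_k$ be the first exponent for which

$$\|h(p_k(\tau))\|\le(1-\gamma\tau)\,r_k. \tag{$**$}$$

**Step 4** Among the points $p_k(\sigma^i\bar\tau_k)$, $0\le i\le i_k$, take as $x_{k+1}$ one with the smallest value of $\|h\|$. Increase $k$ by one and return to Step 2.

We write $t_k=\sigma^{i_k}\bar\tau_k$ for the *accepted step*. If $i_k\ge1$, then $s_k=t_k/\sigma\in(0,1]$ is the *last rejected step*. In that case let $v_k$ be an element satisfying $(*)$ at $\tau=s_k$, and define the *relative model error*

$$e_k=\frac{\|h(p_k(s_k))-h(x_k)-v_k\|}{s_k}.$$

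### 2.2 Global convergence

**Theorem 1** (Global convergence) (Bütikofer 2008a, Theorem 2) *Let the algorithm generate an infinite sequence $\{x_k\}$, and assume the following condition.*

> **(T)** *If $K\subset\mathbb N$ is infinite, $\{x_{l(k)}\}_{k\in K}$ converges and $t_{l(k)-1}\to0$ along $K$, then $i_{l(k)-1}\ge1$ for all large $k\in K$ and $e_{l(k)-1}\to0$ along $K$.*

*Then every accumulation point $x^*$ of $\{x_{l(k)}\}$ is a zero of $h$. If such a point exists, then also $h(x_k)\to0$.*

*Remark 1* Condition (T) is condition (8) of Bütikofer (2008a) in our notation. The requirement $i_{l(k)-1}\ge1$ says that the quotient in (8) is defined, and Remark 2 of that paper makes it part of the hypothesis. Example (i) below shows that it cannot be omitted.

*Proof* We bound each reference value $r_n$ in two ways. The step $t_n$ satisfies $(**)$, so Step 4 gives

$$\gamma\,t_n\,r_n\le r_n-\|h(x_{n+1})\|. \tag{2}$$

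If $i_n\ge1$, the step $s_n$ violates $(**)$. With the triangle inequality, $(*)$ and $\|h(x_n)\|\le r_n$, this gives

$$(1-\gamma s_n)\,r_n<\|h(p_n(s_n))\|\le(1-s_n)\,r_n+s_ne_n,$$

that is,

$$(1-\gamma)\,r_n<e_n. \tag{3}$$

Now let $x_{l(k)}\to x^*$ along an infinite set $K$. By (1) and (2) we have $r_{n+1}\le\max\{r_n,\|h(x_{n+1})\|\}=r_n$. Since $r_k=\|h(x_{l(k)})\|$ and $h$ is continuous, the whole sequence $\{r_k\}$ therefore decreases to $\eta=\|h(x^*)\|$.

Take $n=l(k)-1\ge k-M-1$ and let $k\to\infty$ in $K$. The right-hand side of (2) is then $r_n-r_k$, which tends to $0$. If $\eta$ were positive, (2) would give $t_n\to0$, then (T) would give $e_n\to0$, and (3) would give $\eta\le0$. Hence $\eta=0$, and $\|h(x_k)\|\le r_k\to0$. □

**Corollary 1** (All accumulation points) *In the setting of Theorem 1, assume in addition that $\{x_{l(k)}\}$ has an accumulation point. Then every accumulation point of $\{x_k\}$ is a zero of $h$. The additional assumption holds if $X$ is finite dimensional and $\{x:\|h(x)\|\le\|h(x_0)\|\}$ is bounded.*

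*Proof* The first claim follows from $h(x_k)\to0$ and continuity. The second follows from $\|h(x_{l(k)})\|=r_k\le r_0=\|h(x_0)\|$. □

*Remark 2* The proof of Theorem 1 uses neither the Lipschitz property of $h$ nor any continuity of the paths. The point $x^*$ serves only to identify $\eta=\lim r_k$ and to make (T) applicable. So if the implication in (T) holds for $K=\mathbb N$ without the premise that $\{x_{l(k)}\}$ converges, the same lines prove $h(x_k)\to0$ whether or not accumulation points exist.

**Examples** The two examples delimit the statements above. They play no part in the proofs.

(i) (Backtracking is part of the hypothesis) Take $X=Y=\mathbb R$, $h(x)=x$, $Gh(x,u)=\{u\}$, $M=0$ and $x_0=1$. Use the paths $p_k(\tau)=(1-\tau)x_k$ with $\bar\tau_k=2^{-k-2}$. The model is exact and $i_k=0$ for all $k$. Nevertheless $x_k=\prod_{j<k}(1-\bar\tau_j)$ decreases to a limit that is at least $1-\sum_j\bar\tau_j=\frac12$.

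(ii) (Corollary 1 needs its additional assumption) Corollary 4 of Bütikofer (2008a) states the conclusion of Corollary 1 under (T) alone. In that form it is false.

Choose $g\in C^\infty(\mathbb R)$ with $g(-1)=3$, $g(0)=g'(0)=0$ and $g=1$ on $[1,\infty)$. On $X=\mathbb R^2$, with $Y=\mathbb R$, put

$$h(a,b)=g(a)+b,\qquad Gh(x,u)=\{Dh(x)u\}.$$

Let $\gamma\in(0,1)$, $\sigma=\frac12$, $M=1$, $m(k)=\min\{k,1\}$ and $\theta_k=2^{-k-3}$. Define $x_k=(a_k,b_k)$ by

$$a_k=\begin{cases}k+1,&k\text{ even},\\ 0,&k\text{ odd},\end{cases}\qquad b_0=1,\qquad b_{k+1}=b_k-\theta_kh(x_k).$$

As $\sum_k\theta_k=\frac14$, induction shows that $0<h(x_k)\le2$ and that $b_k$ decreases within $[\frac12,1]$. Thus $h(x_k)\ge\frac32$ for even $k$ and $h(x_k)\le1$ for odd $k$. In particular, $l(k)$ is the largest even integer not exceeding $k$.

We check that the algorithm can generate this sequence. Take $\bar\tau_k=1$ and

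$$p_k(\tau)=\bigl(\alpha_k(\tau),\ b_k-\tau h(x_k)\bigr),$$

where $\alpha_k$ is continuous and piecewise linear with $\alpha_k(0)=a_k$, $\alpha_k(\theta_k)=a_{k+1}$ and $\alpha_k=-1$ on $[2\theta_k,1]$. Since $g'(a_k)=0$, we have

$$h(x_k)+Dh(x_k)(p_k(\tau)-x_k)=(1-\tau)h(x_k),$$

so $(*)$ holds. Every trial step $\tau\ge2\theta_k$ is rejected, because

$$h(p_k(\tau))\ge3+b_k-h(x_k)=3-g(a_k)\ge2\ge r_k.$$

The next trial step is $\theta_k$, and $p_k(\theta_k)=x_{k+1}$. For even $k$ we have $r_k=r_{k+1}=h(x_k)$ and

$$0<h(x_{k+1})<h(x_{k+2})\le1+b_{k+1}=(1-\theta_k)h(x_k).$$

As $\gamma\theta_{k+1}\le\gamma\theta_k\le\theta_k$, the steps $\theta_k$ and $\theta_{k+1}$ pass the test $(**)$ in iterations $k$ and $k+1$, respectively. The accepted point always has residual below $2$, so Step 4 selects it.

The first coordinate of $x_{l(k)}$ tends to infinity, so (T) holds vacuously. Yet the iterates with odd index converge to a point $(0,b_\infty)$ with $h(0,b_\infty)=b_\infty\ge\frac12$.

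## 3 Summary and conclusions

The global convergence theorem has been reduced to the bounds (2) and (3) and the monotonicity of $r_k$. If the limit of the reference values is positive, (2) forces the steps leading to $x_{l(k)}$ to become short, while (3) keeps the relative model error away from zero. Condition (T) excludes this combination along convergent subsequences. We finish by relating the argument to earlier work.

The closest proof is that of Bütikofer (2008a), which already contains the monotonicity of $r_k$ and the estimate behind (3). It distinguishes two cases for the limit of $r_k$ and places a second indirect argument inside the positive case. That inner argument extracts a subsequence of steps bounded away from zero and concludes, from a contraction between the indices $l(l(k)-1)$ and $l(k)$, that the reference values tend to zero. Here the single observation $r_n-r_k\to0$ replaces it, and the extra subsequence and the nested index disappear.

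The original proof also applies the technical condition to the full sequence, although it is assumed only along convergent subsequences. This is harmless for the theorem once $K$ is fixed beforehand, as above. It is, however, the source of the overstatement exhibited in Example (ii).

The monotonicity of the reference values, and the device of passing to the limit in the acceptance test at the index $l(k)-1$, are due to Grippo et al. (1986). Their analysis continues with a backward induction through the memory window, which is still used in recent work (Liu et al. 2026, Lemma 3.7). Other analyses of nonmonotone rules sum the descent inequalities (Grapiglia and Sachs 2019; Aragón-Artacho et al. 2025, Proposition 4.4). Neither induction nor summation is needed here. Those results also do not contain Theorem 1, since they rely on a relation between the descent term and $\|x_{k+1}-x_k\|$ that a general path does not provide. The path search theorem of Ralph (1994) requires a stronger condition on the path and a uniform approximation of $h$.

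The method is studied further in Bütikofer (2008b) and in Bütikofer and Klatte (2010), where the convergence analysis is refined. We have not seen the full texts of these two works, so our comparison does not cover them, and we claim no priority for the correction of the corollary. The local convergence results of Bütikofer (2008a) are not affected by this note.
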